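# Rank Collapse and Linear Regret in Trained Neural Contextual Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural network-accompanied Gaussian process (NN-AGP) models a reward as the inner product of an $m$-output network of the context and an $m$-output Gaussian process of the decision. Its sublinear regret guarantee assumes a known network, whereas its algorithm trains the network by marginal likelihood. We study the effect of training when the output layer is linear and the outputs share one decision kernel on $[0,1]^d$. With bounded rewards and outputs, every stationary point of the likelihood of $T$ observations has rank $O((\log T/\log\log T)^d)$ on the observed contexts for the radial basis function (RBF) kernel, and $O(T^{d/(\nu+d)})$ for the Matérn-$\nu$ kernel. These bounds do not depend on $m$ or the hidden layers. They also hold at norm-constrained local maxima, where both orders are attained. Consequently, the coverage of the fitted credible intervals can tend to zero in a well-specified model. We also construct a well-specified example with two outputs and two decisions in which the NN-AGP upper confidence bound algorithm has linear regret with probability at least $1/5$, for every exploration schedule.

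## 1 Introduction

A contextual bandit algorithm needs both a flexible reward model and an honest measure of its uncertainty. Zhang, He, Righter, Shen and Zheng [1] address both needs with the model $f(x;\theta)=g(\theta)^\top p(x)$, where $g$ is a neural network and $p$ is a multi-output Gaussian process (GP). Their algorithm, NN-AGP-UCB, refits $g$ by marginal likelihood in every round. For known $g$, they prove a regret bound $\tilde O(\sqrt{T\gamma_T})$. They also prove $\gamma_T=O(m\gamma_{x;T})$, where $\gamma_T$ and $\gamma_{x;T}$ are the maximum information gains of the model and of the decision kernel.

Two improvements suggest themselves. One is to remove the factor $m$, and the other is to extend the regret bound to the network that the algorithm actually fits. We show that training achieves the first, at the expense of the uncertainty estimates, and that the second is impossible.

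**Contribution.** We consider a linear output layer and a shared decision kernel, the covariance structure used in Theorem 2 and the experiments of [1].

1. We bound the exact rank of a trained network in terms of the Kolmogorov widths of the *decision* kernel (Theorem 1). The bound holds for every data set and every choice of hidden layers. For bounded data and outputs, it has the optimal order for RBF and Matérn kernels (Theorem 2).
2. On the observed contexts, this rank replaces $m$ in the information gain bound. In a well-specified RBF model, the fitted credible intervals then have vanishing coverage once $m\ge(\log T)^{2d+1}$, even with a logarithmic exploration parameter (Theorem 3).
3. We give a well-specified example with a $2\times2$ linear network, two decisions and a deterministic context sequence, where regret is linear with constant probability for every exploration schedule. On an interval, with an RBF length scale of order $\sqrt{\log T}$, the schedule of [1] gives regret $\Omega(T/\sqrt{\log T})$ with constant probability (Theorem 4). With the network known, both problems have regret $\tilde O(\sqrt T)$.

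### 1.1 Related work

Maximum likelihood estimates of multivariate variance components can be singular [2], and marginal likelihood prunes features in sparse Bayesian learning [3, 4]. Our first-order condition is a matrix form of MacKay's fixed-point equation for the evidence [5]. Ober et al. [6] show that marginal likelihood can overfit deep kernels. Hvarfner et al. [7] examine pitfalls of multi-task Bayesian optimization, including a Fisher information bound governed by the effective rank of the input kernel.

The closest result to Theorem 1 is due to Zhu, Yuchi and Xie [8]. For a kernel $g(\theta)^\top g(\theta')$ and homogeneous noise, they show that the unrestricted maximizer of the *expected* log likelihood has rank one. This corresponds to a constant decision kernel. We treat the observed likelihood, all its stationary points, and decision kernels of infinite rank, for which counting dimensions gives no bound below $T$.

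The analysis in [1] builds on the known-kernel results of [9, 10]. With estimated parameters, Bull [11] shows that noiseless expected improvement can fail on a specially constructed function, and Berkenkamp et al. [12] obtain guarantees by gradually enlarging the function class. In the well-specified Bayesian setting, Wang [13] proves that GP-UCB has no regret when a Matérn variance and length scale are refitted by maximum likelihood. Theorem 4 shows that refitting the covariance between contexts can make it fail. The mechanism is a form of the incomplete learning known from adaptive control [14, 15]. Here it survives every choice of exploration multiplier.

## 2 Main procedure

In round $t$ the learner sees a context $\theta_t$, selects $x_t\in\mathcal X$, and observes $y_t=f(x_t;\theta_t)+\epsilon_t$ with independent $\mathcal N(0,\sigma^2)$ noise. The cumulative regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_x f(x;\theta_t)-f(x_t;\theta_t)\Big).$$
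The model is
$$f(x;\theta)=g(\theta)^\top p(x),\qquad g(\theta)=W\psi(\theta)\in\mathbb R^m .$$
The map $\psi$ represents the hidden layers and is arbitrary. It may include a constant coordinate for the bias. The coordinates of $p$ are independent centered GPs with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $k(x,x)=1$. A coregionalization matrix $A=RR^\top$, with $R$ of full column rank, is absorbed by replacing $W$ with $R^\top W$.

Given $T$ observations, let $G$ have rows $g(\theta_t)^\top$ and let $K=(k(x_s,x_t))_{s,t}$. Writing $\circ$ for the entrywise product, set
$$\Sigma=K\circ GG^\top+\sigma^2I,\qquad \alpha=\Sigma^{-1}y,\qquad L(W)=-\log\det\Sigma-y^\top\Sigma^{-1}y .$$
NN-AGP-UCB maximizes $L$ on the data collected so far. It then selects a maximizer of $\mu_{t-1}(x;\theta_t)+\beta_t^{1/2}s_{t-1}(x;\theta_t)$, where $\mu_{t-1}$ and $s_{t-1}$ are the fitted posterior mean and standard deviation.

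Our rank bound needs much less than exact maximization.

**Definition 1.** A network is *$\tau$-trained*, for $\tau\ge0$, if every unit vector $u\in\mathbb R^m$ satisfies
$$\frac{d}{dh}L\big((I-huu^\top)W\big)\Big|_{h=0}\le2\tau .$$
It is *trained* if this holds with $\tau=0$.

The derivative equals $-u^\top(\nabla_WL)W^\top u$. Hence stationary points are trained, with or without weight decay, and a small gradient at bounded weights gives a small $\tau$. Local maximizers over a Frobenius or operator norm ball are also trained, since the contraction stays in the ball. Any other parameters, learned or not, are held at their fitted values.

## 3 Statistical properties

All proofs are in the supplements.

### 3.1 Rank of a trained network

The Kolmogorov widths of the decision kernel are
$$\delta_D=\inf_{\dim\mathcal U\le D}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),\mathcal U),$$
where $\mathcal U$ ranges over linear subspaces of the feature space.

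**Theorem 1.** *For every data set, every trained network and every integer $D\ge0$,*
$$\operatorname{rank}G\le D+\delta_D\,\|\alpha\|\sqrt{\operatorname{tr}\Sigma}. \tag{1}$$
*For a $\tau$-trained network and $\lambda>0$, the number of singular values of $G$ that are at least $\lambda$ is bounded by the right side of (1) plus $\tau\lambda^{-2}\operatorname{tr}\Sigma$.*

Inequality (1) concerns the algebraic rank. The remaining singular values are exactly zero, even when $K$ is nonsingular. For a constant kernel, $\delta_1=0$, so every trained network has rank at most one.

Now let $\mathcal X=[0,1]^d$ and $\Lambda_T=\log T/\log\log T$. Define
$$r_T=\begin{cases}\Lambda_T^{\,d}&\text{for the RBF kernel }e^{-\|x-x'\|^2/2\ell^2},\\[2pt] T^{d/(\nu+d)}&\text{for the Matérn kernel of smoothness }\nu>0.\end{cases}$$

**Theorem 2.** *Fix one of these kernels and let $T$ be sufficiently large.*

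1. *If $\|y\|^2\le B^2T$ and $\max_t\|g(\theta_t)\|\le B$, every trained network satisfies $\operatorname{rank}G\le Cr_T$. The constant $C$ depends only on $k$, $d$, $\sigma$ and $B$.*
2. *Let $\sigma=1$. There are constants $B,c>0$, depending only on $k$ and $d$, a width $m\ge cr_T$, and data with $|y_t|\le B$ with the following property. For the network $g(\theta)=W\theta$, some local maximizer of $L$ over $\{W\in\mathbb R^{m\times m}:\|W\|_{\rm op}\le1\}$ has $\operatorname{rank}G=m$. For the RBF kernel, every global maximizer does.*

Thus the largest rank that a trained network can have is of order exactly $r_T$.

### 3.2 Maximum information gain and coverage

Let $\hat\gamma_T$ be the maximum information gain of the fitted kernel over $T$ points of $\mathcal X\times\{\theta_1,\dots,\theta_T\}$.

**Proposition 1.** *Under the assumptions of Theorem 2(1), $\hat\gamma_T=O(\min\{m,r_T\}\,\gamma_{x;T})$.*

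For the RBF kernel this bound is polylogarithmic in $T$, uniformly in $m$. Training does not make the true reward any easier to learn, however. The fitted model can therefore report far less uncertainty than remains.

**Theorem 3.** *Fix an RBF kernel on $[0,1]^d$, let $\sigma=1$, and suppose the following.*

1. *The true network is $g(\theta)=\theta\in\mathbb R^m$. The context sequence is fixed and contains each basis vector $e_i$ exactly $n$ times, so $T=mn$.*
2. *Decisions are made by any rule based on the history.*
3. *After round $T$, the learner fits a trained network of any architecture with $\max_t\|g(\theta_t)\|\le B$, using the true $k$ and $\sigma$.*

*Then, for large $T$ and every $\beta>0$,*
$$\frac1T\sum_{t=1}^T\mathbb P\Big\{|f(x_t;\theta_t)-\mu_T(x_t;\theta_t)|\le\beta^{1/2}s_T(x_t;\theta_t)\Big\}\le C\Lambda_T^{\,d}\sqrt{\beta/m},$$
*where $C$ depends only on $k$, $d$ and $B$.*

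With the true network, each of these probabilities equals $\mathbb P\{|\mathcal N(0,1)|\le\beta^{1/2}\}$. With a trained network, $\beta=O(\log T)$ and $m\ge(\log T)^{2d+1}$, their average tends to zero. This happens at the very points that were sampled.

### 3.3 Cumulative regret

One might hope to compensate by increasing $\beta_t$. The following example rules this out as a general remedy.

Let $\Theta=[-1,1]^2$ and $g(\theta)=W\theta$, where $W=(w_1,w_2)\in\mathbb R^{2\times2}$. The true value is $W=I$. The decision kernel is RBF, and $\ell$ and $\sigma$ are known. After each round, the learner takes any global maximizer of $L$ over $\{W:1/B\le\|w_1\|\le B\}$. With $n=\lfloor T/5\rfloor$, the context is $e_1$ for $n$ rounds, then $-e_1$ for $3n$ rounds, and $e_2$ thereafter.

**Theorem 4.** *For every $B\ge1$ there are $\sigma,\kappa>0$ such that the following hold in this example for all large $T$.*

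1. *Let $\mathcal X=\{0,1\}$ and $\ell=2/\sigma$. For every choice of $\beta_t\ge0$, which may depend on $T$ and on the history, NN-AGP-UCB satisfies*
$$\mathbb P\{\mathcal R_T\ge\kappa T\}\ge1/5 .$$
*The same holds for Thompson sampling from the fitted posterior.*
2. *Let $\mathcal X=[0,1]$, $\log T\le\bar\beta\le T^{1/3}$ and $\ell=\bar\beta^{1/2}/\sigma$. For every choice of $\beta_t\in[0,\bar\beta]$, NN-AGP-UCB satisfies*
$$\mathbb P\{\mathcal R_T\ge\kappa T/\bar\beta^{1/2}\}\ge1/5 .$$

*Both statements remain true if the first $4n+1$ decisions are made by any other rule based on the history.*

We compare this with the known-network guarantee. In the second setting, Theorem 1 of [1] uses a schedule $\beta_t\le C_0\log T$ and gives $\mathcal R_T=O(\sqrt{T\log^3T})$ with probability $0.9$. Its constants are uniform over $\ell\ge1$, because increasing $\ell$ amounts to shrinking the domain. With the same schedule and a refitted network, Theorem 4 gives $\Omega(T/\sqrt{\log T})$.

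The cause is again a loss of rank. The new context $e_2$ is observed at essentially one decision, so the likelihood declares its reward to be an exact multiple of the reward at $e_1$. It then inherits the small posterior variance of $e_1$ and is not explored.

## 4 Conclusion & impact

With a shared decision kernel, the smoothness of that kernel limits how many directions a trained context network can retain. For RBF and Matérn kernels we determined the worst-case limit up to constants. The resulting improvement in information gain can come with invalid credible intervals, and the known-network regret bound of [1] does not extend to refitting by marginal likelihood.

The results have limitations. Theorem 1 does not cover a different kernel for each output, and Theorem 2 is informative only when $m$ exceeds a constant multiple of $r_T$. Theorem 4 uses a context sequence that depends on $T$, and its second part uses a growing length scale. We do not settle the regret for i.i.d. contexts or for a fixed RBF kernel on an interval.

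# Supplementary Materials

## 5 Proof

### 5.1 Proof of Theorem 1

We have $dL=\operatorname{tr}((\alpha\alpha^\top-\Sigma^{-1})\,d\Sigma)$. Under the contraction in Definition 1, the derivative of $\Sigma$ is $-2K\circ vv^\top$, where $v=Gu$. Define the linear map
$$Fv=\sum_t v_t\alpha_t\phi(x_t),$$
so that $\alpha^\top(K\circ vv^\top)\alpha=\|Fv\|^2$. By homogeneity, a $\tau$-trained network satisfies
$$\operatorname{tr}\big(\Sigma^{-1}(K\circ vv^\top)\big)\le\|Fv\|^2+\tau\|u\|^2\qquad\text{whenever }v=Gu. \tag{2}$$

Let $\mathcal V$ be the span of the left singular vectors of $G$ with singular value at least $\lambda$. Each unit vector in $\mathcal V$ equals $Gu$ for some $\|u\|\le1/\lambda$.

Fix a subspace $\mathcal U$ of dimension at most $D$, and put $\delta=\sup_x\operatorname{dist}(\phi(x),\mathcal U)$. The space $\{v\in\mathcal V:Fv\perp\mathcal U\}$ has dimension $q\ge\dim\mathcal V-D$. Let $v_1,\dots,v_q$ be an orthonormal basis of it. With $P_\perp$ the projection onto $\mathcal U^\perp$,
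$$\sum_i\|Fv_i\|^2=\sum_i\|P_\perp Fv_i\|^2\le\|P_\perp F\|_{\rm HS}^2=\sum_t\alpha_t^2\|P_\perp\phi(x_t)\|^2\le\delta^2\|\alpha\|^2 .$$
Set $\Pi=\sum_iv_iv_i^\top$ and $H=K\circ\Pi$. Summing (2) over the basis gives
$$\operatorname{tr}(\Sigma^{-1}H)\le\delta^2\|\alpha\|^2+q\tau\lambda^{-2}.$$

Since $K$ has unit diagonal, $\operatorname{tr}H=q$ and $I-H=K\circ(I-\Pi)$. The Schur product theorem therefore gives $0\preceq H\preceq I$. Applying Cauchy–Schwarz to $\Sigma^{-1/2}H^{1/2}$ and $\Sigma^{1/2}H^{1/2}$,
$$q^2\le\operatorname{tr}(\Sigma^{-1}H)\operatorname{tr}(\Sigma H)\le\big(\delta^2\|\alpha\|^2+q\tau\lambda^{-2}\big)\operatorname{tr}\Sigma .$$
For $a,b\ge0$, the inequality $q^2\le a^2+qb$ implies $q\le a+b$. Taking the infimum over $\mathcal U$ proves the second claim. Setting $\tau=0$ and letting $\lambda\downarrow0$ proves (1). ∎

### 5.2 Proof of Theorem 2

We first record two standard approximation bounds. Estimates of this type also underlie bounds on information gain; see [16]. The Matérn spectral density satisfies $\hat k(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2}$. Fix an integer $J\ge\max\{2,\nu+d/2\}$.

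**Lemma 1.** *On $[0,1]^d$, the RBF kernel satisfies $\delta_{N^d}^2\le(d/\ell^2)^N/N!$. The Matérn kernel satisfies $\delta_D\le CD^{-\nu/d}$.*

*Proof.* The RBF kernel has the features
$$\phi_j(x)=e^{-\|x\|^2/2\ell^2}\frac{(x/\ell)^j}{\sqrt{j!}},\qquad j\in\mathbb N_0^d. \tag{3}$$
At most $N^d$ of them have $|j|<N$. The squares of the others sum to $\mathbb P\{Z\ge N\}$, where $Z$ is Poisson with mean $\|x\|^2/\ell^2$. This probability is at most $\mathbb E\binom ZN\le(d/\ell^2)^N/N!$.

For the Matérn kernel, use $\phi(x)=(\omega\mapsto e^{\mathrm i\omega\cdot x})$ in $L^2(\hat k)$, regarded as a real Hilbert space. On a cube of side $h$, approximate this by its Taylor polynomial in $x$ of degree $J-1$ when $\|\omega\|\le1/h$, and by zero otherwise. The approximations span at most $J^d$ dimensions per cube. The squared error is at most $C\int\min\{1,h\|\omega\|\}^{2J}\hat k(\omega)\,d\omega\le Ch^{2\nu}$. ∎

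**Upper bound.** Since $\|\alpha\|\le\|y\|/\sigma^2$ and $\operatorname{tr}\Sigma\le T(B^2+\sigma^2)$, Theorem 1 gives $\operatorname{rank}G\le D+CT\delta_D$. For the RBF kernel, take $D=\lceil3\Lambda_T\rceil^d$, for which
$$\delta_D^2\le T^{-3+o(1)}. \tag{4}$$
For the Matérn kernel, take $D=\lceil T^{d/(\nu+d)}\rceil$.

In both lower bounds the contexts are $e_1,\dots,e_m$, so $\operatorname{rank}G=\operatorname{rank}W$. Leftover rounds have $\theta_t=0$ and $y_t=0$, and do not affect $L$.

**RBF lower bound.** Let $N=\lfloor\Lambda_T/(8d)\rfloor$ and $m=N^d$. Let $z_1,\dots,z_m$ be the points of the grid $\{0,1/N,\dots,(N-1)/N\}^d$. Observe each pair $(e_i,z_j)$ exactly $n=\lfloor T/m^2\rfloor$ times, with reward $\mathbf 1\{i=j\}$. We use the ridge regression identity
$$y^\top\Sigma^{-1}y=\min_{\tilde f}\Big\{\sum_t\big(y_t-\tilde f(x_t;\theta_t)\big)^2+\|\tilde f\|^2\Big\},$$
where $\tilde f$ ranges over the reproducing kernel Hilbert space of the model.

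Suppose $Wu=0$ for a unit vector $u$. Every table $X=(\tilde f(z_j;e_i))_{i,j}$ then satisfies $u^\top X=0$, so $\|I-X\|_F\ge1$. Since $\log\det\Sigma\ge0$, we get $-L(W)\ge n$.

Now take $W=I$, for which the contexts decouple. In one dimension, the Lagrange polynomial of a node $z$ has coefficients whose absolute values sum to at most $(2N)^N$. Multiply it by $e^{(z^2-x^2)/2\ell^2}$. By (3), the resulting interpolant has norm at most
$$e^{1/2\ell^2}(2N)^N\max\{1,\ell\}^NN^{N/2}\le N^{2N}$$
for large $N$. Tensor products of these functions interpolate each context's rewards with squared norm at most $N^{4dN}\le\sqrt T$. The kernel matrix has rank at most $m^2$ and trace at most $T$. Hence
$$-L(I)\le m^2\log(1+T)+m\sqrt T<n$$
for large $T$. No singular $W$ is a global maximizer.

**Matérn lower bound.** Let $N=\lfloor c_0T^{1/(\nu+d)}\rfloor$, where $c_0$ is a small constant, and put $h=1/N$ and $m=N^d$. Let $z_i$ run through the corresponding grid. For $0\le j\le J$, set
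$$z_{ij}=z_i+(jh/J,0,\dots,0),\qquad b_j=(-1)^j2^{-J}\binom Jj,\qquad \zeta_i=\sum_jb_j\phi(z_{ij}).$$
For $u\in\mathbb R^m$,
$$\Big\|\sum_iu_i\zeta_i\Big\|^2=\int\Big|\sum_iu_ie^{\mathrm i\omega\cdot z_i}\Big|^2\sin^{2J}\!\Big(\frac{h\omega_1}{2J}\Big)\hat k(\omega)\,d\omega .$$
The first factor has period $2\pi/h$ in each coordinate, and its integral over a period cell is $(2\pi/h)^d\|u\|^2$.

Sum the remaining weight over all period translates. The sum is at most $Ch^{2\nu+d}$, because $2J\ge2\nu+d$ bounds the weight by $Ch^{2\nu+d}\min\{1,(h\|\omega\|)^{-2\nu-d}\}$. It is at least $ch^{2\nu+d}$, because some translate has $|h\omega_1-\pi J|\le\pi$ and $\|\omega\|\le C/h$. Therefore
$$ch^{2\nu}\|u\|^2\le\Big\|\sum_iu_i\zeta_i\Big\|^2\le Ch^{2\nu}\|u\|^2. \tag{5}$$

Observe each pair $(e_i,z_{ij})$ exactly $n=\lfloor T/((J+1)m)\rfloor$ times. Then $nh^\nu\asymp c_0^{-(\nu+d)}$. Set $\alpha_t=b_j$ on these rounds, and define the rewards by $y=\Sigma\alpha$, with $\Sigma$ evaluated at $W=I$. By (5), $|y_t|\le1+n\max_i\|\zeta_i\|$ is bounded independently of $T$.

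At $W=I$, the matrix $\Sigma$ is block diagonal. Context $e_i$ contributes a block $K_i+I$ with $\operatorname{rank}K_i\le J+1$. View $L$ as a function of $A=W^\top W$. Its gradient at $A=I$ has quadratic form
$$n^2\Big\|\sum_iu_i\zeta_i\Big\|^2-\sum_iu_i^2\operatorname{tr}\big(K_i(K_i+I)^{-1}\big)\ge(cn^2h^{2\nu}-J-1)\|u\|^2 .$$
For small $c_0$ this is positive definite. Hence $L$ is smaller at $A=I-E$ than at $A=I$ for every sufficiently small nonzero $E\succeq0$. The constraint $\|W\|_{\rm op}\le1$ means $A\preceq I$, so $W=I$ is a local maximizer, and it has rank $m\asymp r_T$. ∎

### 5.3 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* We use the finite-rank argument of [10], assuming $B\ge1$ without loss of generality. Let $r=\operatorname{rank}G$, and rotate the outputs so that all $g(\theta_t)$ lie in $\mathbb R^r$. Every Gram matrix in the definition of $\hat\gamma_T$ has the form $\sum_{l\le r}E_lK'E_l$. Here $K'$ is a Gram matrix of $k$, and $E_l$ is diagonal with $\|E_l\|\le B$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and
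$$\log\det(I+\sigma^{-2}E_lK'E_l)\le\log\det(I+B^2\sigma^{-2}K')\le B^2\log\det(I+\sigma^{-2}K').$$
Thus $\hat\gamma_T\le B^2r\gamma_{x;T}$, and Theorem 2 applies. ∎

**Lemma 2.** *If $K'=K_1+K_2$ with $K_1,K_2\succeq0$, then $\operatorname{tr}(K'(K'+\sigma^2I)^{-1})\le\operatorname{rank}K_1+\sigma^{-2}\operatorname{tr}K_2$.*

*Proof.* Let $q=\operatorname{rank}K_1$. The $q$ largest eigenvalues contribute at most one each. For the rest, use Weyl's inequality $\lambda_{q+i}(K')\le\lambda_i(K_2)$. ∎

*Proof of Theorem 3.* Take $D$ as in (4), and write $s_t=s_T(x_t;\theta_t)$ and $K'=K\circ GG^\top$. The fitted posterior covariance at the sampled points is $K'(K'+I)^{-1}$. Split $\phi$ along a $D$-dimensional subspace and its complement. Lemma 2, followed by the infimum over subspaces, gives
$$\sum_ts_t^2\le D\operatorname{rank}G+TB^2\delta_D^2 .$$
Each $|f(x_t;\theta_t)|$ is bounded by the supremum of one fixed coordinate of $p$, which has a finite second moment. Hence $\mathbb E\|y\|^2\le CT$. Theorem 1 and (4) now give $\mathbb E\operatorname{rank}G\le D+C$, so $\mathbb E\sum_ts_t^2\le CD^2$.

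Under the true model, $f(x_t;\theta_t)$ is Gaussian given the data. Its variance is at least $1/(1+n)$, because the feature coefficients of each $p_i$ have posterior precision at most $(1+n)I$. The conditional probability that it lies in a given interval of half-length $\beta^{1/2}s_t$ is thus at most $\sqrt{2\beta n}\,s_t$. Averaging over $t$ and applying Cauchy–Schwarz bounds the coverage by
$$\Big(\frac{2\beta n}{T}\,\mathbb E\sum_ts_t^2\Big)^{1/2}\le CD\sqrt{\beta/m}.\qquad∎$$

### 5.4 Proof of Theorem 4

Put $\rho=1/\ell$. In both parts, regard $p_1$ and $p_2$ as functions on $[0,1]$, expanded in the features (3). These features satisfy $\|\phi\|=1$, $\|\phi'\|=\rho$ and $\|\phi''\|=\sqrt3\rho^2$. Call the first $4n$ rounds *phase one* and the rest *phase two*.

Write $f_i=f(\cdot\,;e_i)$, so that in truth $f_i=p_i$. Under a candidate $W$, the process $f_1$ has kernel $a^2k$ with $a=\|w_1\|$, and
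$$f_2=cf_1+b\,\xi ,$$
where $\xi$ is an independent GP with kernel $k$. Here $c=\langle w_1,w_2\rangle/a^2$, and $b$ is the distance from $w_2$ to the line spanned by $w_1$. For fixed $w_1$, the pair $(c,b)$ ranges over all of $\mathbb R\times[0,\infty)$.

After phase one, the feature coefficients of $f_1$ have fitted posterior covariance and mean
$$S_a=\Big(a^{-2}I+\sigma^{-2}\sum_{t\le4n}\phi(x_t)\phi(x_t)^\top\Big)^{-1},\qquad \mu_a=\sigma^{-2}S_a\sum_{t\le4n}\langle\theta_t,e_1\rangle\,y_t\,\phi(x_t).$$
Write $\mu_a(x)=\langle\mu_a,\phi(x)\rangle$ and $\|v\|_S^2=\langle v,Sv\rangle$. The choice $a=1$ gives the true posterior, which we denote by $(\mu_*,S_*)$.

The law of total variance, applied to each coefficient, gives $\mathbb E\|\mu_*\|^2=\mathbb E\operatorname{tr}(I-S_*)$. This is at most $D_T$, where $D_T=2$ in part 1. In part 2, Lemma 2 and (4) allow $D_T=4\Lambda_T$. For any fixed $\sigma\le1$ and large $T$, both parts satisfy
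$$T^{-1/2}\le\rho^2,\qquad \rho\le\rho\sqrt{D_T}\le\sigma. \tag{6}$$

**The event.** The variables $p_i(0)$ and $p_i'(0)/\rho$, for $i=1,2$, are independent standard normals. Let $\mathcal E$ be the event that the following all hold.

- (E1) $p_1(0)p_2(0)>0$ and $p_1'(0)p_2'(0)<0$.
- (E2) The four normal variables have absolute values in $[1/M,M]$.
- (E3) $\int_0^1|p_i''|\le M\rho^2$ for $i=1,2$.
- (E4) $\|\mu_*\|\le M\sqrt{D_T}$, $\ |p_1(0)-\mu_*(0)|\le M\|\phi(0)\|_{S_*}$, and $|p_1'(0)-\mu_*'(0)|\le M\|\phi'(0)\|_{S_*}$.
- (E5) The noise $\epsilon_{4n+1}$ and every running average of $\epsilon_{4n+2},\epsilon_{4n+3},\dots$ have absolute value at most $M\sigma$.

Condition (E1) has probability $1/4$. The other conditions fail with probability tending to zero as $M\to\infty$, uniformly in all parameters. This follows from Markov's inequality and Gaussian tail bounds, using the true posterior for (E4) and the sum $\sum_j2e^{-jM^2/2}$ for (E5). Fix an absolute constant $M$ with $\mathbb P(\mathcal E)\ge0.24$.

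We argue on $\mathcal E$. Constants $C$ depend only on $B$ and $M$. In particular they do not depend on $\sigma$, which we take sufficiently small in terms of them.

By (E2) and (E3), each $p_i$ is monotone with $|p_i'|\ge\rho/(2M)$. Let $x^\circ$ be the endpoint that maximizes $p_1$, and let $x^\bullet$ be the other endpoint. The optimal decision $x_t^*$ is $x^\circ$ in context $e_1$, and $x^\bullet$ in contexts $-e_1$ and $e_2$. Round $t$ costs at least $\rho|x_t-x_t^*|/(2M)$.

It suffices to show that $\mathcal R_T\ge\rho T/C$. We may therefore assume
$$\sum_{t\le4n}|x_t-x_t^*|\le n/4. \tag{7}$$

**Lemma 3.** *On $\mathcal E$ and under (7), for all $a\in[1/B,B]$ and $x\in[0,1]$,*
$$\|\phi(x)\|_{S_a}+\|\phi'(x)\|_{S_a}\le C\rho^2,\qquad|\mu_a'(x)-p_1'(0)|\le C\rho\sigma,\qquad|\mu_a(x)-p_1(0)|\le C\rho .$$

*Proof.* Let $\bar x_\pm$ and $\bar\phi_\pm$ be the averages of $x_t$ and $\phi(x_t)$ over the rounds with context $\pm e_1$. By (7), $|\bar x_+-\bar x_-|\ge1/2$. Since $S_a^{-1}\succeq n\sigma^{-2}\bar\phi_\pm\bar\phi_\pm^\top$, we have $\|\bar\phi_\pm\|_{S_a}\le\sigma/\sqrt n$.

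Taylor's theorem, $\|S_a\|\le B^2$ and (6) now give
$$\|\phi(x)+(\bar x_\pm-x)\phi'(x)\|_{S_a}\le\sigma/\sqrt n+B\rho^2\le C\rho^2 .$$
Subtracting the two vectors bounds $\|\phi'(x)\|_{S_a}$, and the bound on $\|\phi(x)\|_{S_a}$ follows.

Next, $\mu_a-\mu_*=(1-a^{-2})S_a\mu_*$. By the first claim and (E4), the values and derivatives of $\mu_a$ and $p_1$ at zero differ by at most $C\rho^2\sqrt{D_T}\le C\rho\sigma$. The same identity gives $\|\mu_a\|\le C\sqrt{D_T}$, so $|\mu_a''|\le C\rho\sigma$. Integrating from zero proves the other two claims. ∎

**Lemma 4.** *Work on $\mathcal E$ and under (7). Suppose phase two so far consists of one arbitrary decision followed by $j\ge0$ decisions equal to $x^\circ$. Then every maximizer of the likelihood has $b=0$ and $c\in[1/(8M^2),8M^2]$. The fitted posterior mean $\tilde\mu$ of $f_1$ satisfies $|\tilde\mu'(x)-p_1'(0)|\le C\rho\sigma$ on $[0,1]$.*

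*Proof.* Fix $a$ at its fitted value. Factor the likelihood into the density of phase one, which depends only on $a$, and the conditional density of phase two.

For $j\ge1$, let $z_1=x^\circ$ and let $Y_1$ be the mean of the last $j$ observations. Let $z_2$ and $Y_2$ be the first decision and observation of phase two. Put $N=\sigma^2\operatorname{diag}(1/j,1)$. For $j=0$, let $(z_1,Y_1)$ be the single decision and observation, put $N=\sigma^2$, and omit every term with index 2 below.

Define $h_i=\mu_a(z_i)$, $S_{il}=\langle\phi(z_i),S_a\phi(z_l)\rangle$ and $\Gamma_{il}=k(z_i,z_l)$. The deviations of the repeated observations from their mean carry no information about $(c,b)$. Hence the fitted pair minimizes
$$\log\det U+Q,\qquad U=c^2S+b^2\Gamma+N,\qquad Q=(Y-ch)^\top U^{-1}(Y-ch). \tag{8}$$

*Step 1: locating the minimizer.* By (E2), (E3), (E5) and Lemma 3, $|Y_i-p_2(0)|\le C\sigma$ and $|h_i-p_1(0)|\le C\rho$. Together with (E1), this shows that $c_0=Y_1/h_1$ lies in $[1/(4M^2),4M^2]$ and that $|Y_2-c_0h_2|\le C\sigma$.

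Put $v=S_{11}+N_{11}$, so $v\le C\sigma^2$. Write $\det U=U_{11}U_{2|1}$, where the Schur complement satisfies $\sigma^2\le U_{2|1}\le U_{22}$. At the point $(c_0,0)$,
$$U_{11}\le Cv,\qquad U_{22}\le C\sigma^2,\qquad Q=(Y_2-c_0h_2)^2/U_{2|1}\le C .$$
Comparing (8) at the minimizer with its value at $(c_0,0)$ gives
$$0\le Q\le\log(Cv/U_{11}). \tag{9}$$
Thus $U_{11}\le C\sigma^2$ and $(Y_1-ch_1)^2\le U_{11}Q\le Cv$. It follows that $|c-c_0|\le C\sigma$, which gives the stated range of $c$. Finally $U_{11}\ge\min\{1,c^2\}v$, so (9) yields $Q\le C$.

*Step 2: showing that $b=0$.* Let $\eta=U^{-1}(Y-ch)$, so that $\eta^\top U\eta=Q$. Stationarity in $c$ reads
$$h^\top\eta=c\big(\operatorname{tr}(U^{-1}S)-\eta^\top S\eta\big).$$
Since $c^2S\preceq U$, this gives $|h^\top\eta|\le(2+Q)/c\le C$. Since $N\preceq U$, we also have $|\eta_2|\le\sqrt Q/\sigma$. Moreover, $\|\phi(z_2)-(h_2/h_1)\phi(z_1)\|\le C\rho$. Therefore
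$$(\eta^\top\Gamma\eta)^{1/2}=\Big\|\frac{h^\top\eta}{h_1}\phi(z_1)+\eta_2\Big(\phi(z_2)-\frac{h_2}{h_1}\phi(z_1)\Big)\Big\|\le C+C\rho/\sigma\le C .$$
On the other hand, $U^{-1}\succeq e_1e_1^\top/U_{11}$ gives $\operatorname{tr}(U^{-1}\Gamma)\ge1/(C\sigma^2)$.

The derivative of (8) with respect to $b^2$ is $\operatorname{tr}(U^{-1}\Gamma)-\eta^\top\Gamma\eta$. For small $\sigma$ it is strictly positive at the minimizer, which forces $b=0$.

*Step 3: the posterior mean.* Gaussian conditioning gives $\tilde\mu=\mu_a+cS_a\sum_i\eta_i\phi(z_i)$. Hence
$$|\tilde\mu'(x)-\mu_a'(x)|\le\|\phi'(x)\|_{S_a}(c^2\eta^\top S\eta)^{1/2}\le C\rho^2\sqrt Q .$$
Lemma 3 and (6) complete the proof. ∎

**Completion of the proof.** We show by induction that, in the situation of Lemma 4, the next decision is again $x^\circ$ as long as $j+1\le n/(64M^4)$.

Let $\tilde s$ be the fitted posterior standard deviation of $f_1$. Since $b=0$ and $c>0$, the acquisition function at $e_2$ is
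$$c\,\big(\tilde\mu(x)+\beta_t^{1/2}\tilde s(x)\big).$$
By Lemma 4, $\tilde\mu$ increases towards $x^\circ$ with slope at least $\rho/(2M)$.

*Part 2.* Conditioning decreases the covariance, so $\tilde s$ is $C\rho^2$-Lipschitz by Lemma 3. The bonus $\beta_t^{1/2}\tilde s$ is then $C\rho\sigma$-Lipschitz. For small $\sigma$ the acquisition function is strictly monotone, and its unique maximizer is $x^\circ$.

*Part 1.* Let $K_0$ be the kernel matrix of the two decisions. The fitted posterior precision of $(f_1(x^\circ),f_1(x^\bullet))$ is
$$a^{-2}K_0^{-1}+\sigma^{-2}\operatorname{diag}(n_\circ,n_\bullet).$$
Here $n_\circ$ and $n_\bullet$ count visits, with weight one in phase one and weight $c^2$ in phase two. By (7),
$$3n/4\le n_\circ\le5n/4+c^2(j+1)\le9n/4<11n/4\le n_\bullet .$$
The diagonal entries of $K_0^{-1}$ are equal, so inverting the precision matrix gives $\tilde s(x^\circ)\ge\tilde s(x^\bullet)$. Both the mean and the standard deviation favor $x^\circ$. It is therefore selected for every $\beta_t\ge0$.

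For Thompson sampling, the same formula bounds both posterior variances by $2\sigma^2/n$, while the means differ by at least the constant $\rho/(2M)$. Given any history with these properties, the draw reverses the order of the means with probability $e^{-\Omega(T)}$. A union bound over the rounds removes an event of probability $o(1)$.

In every case, the learner plays $x^\circ$ in at least $\lfloor n/(64M^4)\rfloor$ rounds of phase two, and each of them costs at least $\rho/(2M)$. Hence $\mathcal R_T\ge\rho T/C$ with probability at least $0.24-o(1)\ge1/5$. Substituting $\rho=\sigma/2$ and $\rho=\sigma/\bar\beta^{1/2}$ proves the two parts. The argument never used the rule that produced the first $4n+1$ decisions, which proves the final assertion. ∎
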